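# Which Learning Curves Can Cyclic Projections Produce?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact cyclic fitting of $T$ jointly realizable regression tasks multiplies the parameter error by a product of $T$ orthogonal projections. We determine the error curves of such products up to a factor $1+O(\log T/T)$, uniformly in time and dimension. They are the curves of an arbitrary contraction run on an explicit random clock. The error term is optimal apart from its logarithm. As a consequence, worst-case forgetting is rigid. In every asymptotically extremal instance with horizon $m$, the squared parameter error at time $tm$ tends to $1/(1+t)$ for $t<1$ and to zero for $t>1$. The residual peaks as a squared Lorentzian of width $2\pi m/T$. We also find the sharpest possible drop after a plateau. Its relative mean-square width is asymptotic to $|a_1'|(2\pi/(3T))^{2/3}$, where $a_1'$ is the first zero of the derivative of the Airy function. The proofs rest on a twisted closed-path inequality, which yields a von Neumann inequality with constant tending to one.

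**Keywords:** Continual learning, cyclic projections, learning curves, spectral sets, subordination, rigidity

## 1 Introduction

When two linear tasks are fitted in alternation, the squared parameter error at the end of each pass is a mixture of geometric sequences. Progress can then only slow down. With more tasks the cycle product can be nonnormal, and the error may stall for a long time before falling quickly.

Zhu (2026) used a delayed return of this kind to show that worst-case forgetting after $m$ passes through $T$ tasks has order $\min\{1,T^2/m\}$. The leading constant is $1/(2\pi^4)$ when $m$ and then $T$ tend to infinity. That result concerns one point of a trajectory. Its construction raises a question about the whole trajectory: which error curves can $T$ tasks produce?

Our first theorem gives a model for all of them. Take any contraction $V$, advance it by a random number of steps in each cycle, and average. If the number of steps follows one explicit law depending only on $T$, the result is exactly a cycle of $T$ projections. Conversely, every such cycle has this form after a change of basis with condition number $1+O(\log T/T)$.

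Because the condition number tends to one, the model preserves leading constants. We use this to show that all asymptotically worst instances for forgetting have the same limiting error curve and the same distribution of residual over times and tasks. We then determine how closely $T$ tasks can imitate a step function, and how long the error can stall before exact termination.

**Related work.** Greenbaum et al. (1996) showed that GMRES admits every nonincreasing convergence curve. For projections, results on arbitrarily slow convergence give orbits lying above a prescribed sequence (Bauschke et al. 2009). They do not prescribe the shape of the curve.

Badea and Seifert (2016) study cyclic projections through numerical ranges and the Ritt property. Swartworth et al. (2023) identify the union of the numerical ranges of projection products. Pratapsi et al. (2025) describe the same family of regions, as sets of Bargmann invariants, by powers of regular polygons. A numerical range is a complete $(1+\sqrt2)$-spectral set (Crouzeix and Palencia 2017), and the scalar constant is now known to be $2$; see Lorist and Schwenninger (2026). Our constant tends to $1$, which numerical-range containment alone cannot give (Section 5).

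Constants tending to one are known for sectors opening to a half-plane; see Badea et al. (2006). Caldwell et al. (2018) improve spectral constants by subtracting a scalar lower bound from the double-layer potential. We adapt their device to an operator-valued bound, obtained by twisting the closed-path factorization of Zhu (2026, Lemma 6). The construction of Ritt operators by averaging powers is studied by Dungey (2011).

## 2 Model and main result

Let $T\ge3$, and let $P_1,\dots,P_T$ be orthogonal projections on a finite-dimensional complex Hilbert space. Section 8 treats real data. Put $Q_i=I-P_i$ and $W=\operatorname{ran}P_T$. A *$T$-cycle* is an operator unitarily equivalent to
$$A=P_T\cdots P_1|_W .$$
Every initial error lies in $W$ after one pass, so we take $x\in W$. The learning curve, its decrement, and the forgetting are
$$E_j=\|A^jx\|^2,\qquad \Delta_j=E_j-E_{j+1},\qquad F_j=\frac1T\sum_{i=1}^T\|Q_iA^jx\|^2 .$$
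Inner products are linear in the first argument, and $\operatorname{Re}X=(X+X^*)/2$. Unless stated otherwise, $C$ denotes an absolute constant.

Define
$$\psi(z)=z\Bigg(c_T\sum_{k\ge0}\frac{(2/T)_k}{k!}\,\frac{z^k}{1+kT}\Bigg)^{T},\tag{1}$$
where $(a)_k$ is the rising factorial and $c_T>0$ is chosen so that $\psi(1)=1$. This is the generating function of a probability law on the positive integers. Let $N_j$ be the sum of $j$ independent variables with this law. For every contraction $V$ we have $\psi(V)^j=\mathbb E\,V^{N_j}$.

**Theorem 1** (The random clock)**.** *For every finite-dimensional contraction $V$, the operator $\psi(V)$ is a $T$-cycle. Conversely, every $T$-cycle can be written as*
$$A=S\,\psi(V)\,S^{-1},\qquad \|V\|\le1,\qquad \|S\|\,\|S^{-1}\|\le K_T,$$
*where the least admissible constant satisfies*
$$\frac{\cos(\pi/T)}{1-2/T}\le K_T\le\min\Big\{1+\sqrt2,\ 1+\frac{C\log T}{T}\Big\}.\tag{2}$$
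*In particular, every sequence $\|\mathbb E\,V^{N_j}y\|^2$ is a learning curve, and every learning curve satisfies, for some $V$ and $y$,*
$$\|\mathbb E\,V^{N_j}y\|^2\le E_j\le K_T^2\,\|\mathbb E\,V^{N_j}y\|^2\qquad\text{for all }j\ge0 .$$

The lower bound in (2) is $1+2/T+O(T^{-2})$. The comparison is multiplicative, so it remains informative when the error is tiny or zero.

**Corollary 2** (Stalling before termination)**.** *Let $\Lambda(m,n)$ be the supremum of $\|A^mx\|$ over $T$-cycles and unit vectors with $A^nx=0$. Then*
$$\mathbb E\,(1-N_m/n)_+\le\Lambda(m,n)\le K_T\Pr(N_m<n).$$
*For fixed $T$ and $n\to\infty$, it tends to $1$ if $m/n^{1-2/T}\to0$, and to $0$ if $m/n^{1-2/T}\to\infty$.*

Thus three tasks that terminate after $n$ cycles can stall on the time scale $n^{1/3}$, and on no longer scale.

## 3 Exact shapes and constants

**Theorem 3** (Rigidity of worst-case forgetting)**.** *Consider any sequence of task families, vectors $\|x\|\le1$, and horizons $m$ such that*
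$$T\to\infty,\qquad \liminf\frac{mF_m}{T^2}\ge\frac1{2\pi^4}.$$
*Put $\ell=2\pi m/T$. Then*
$$E_{\lfloor tm\rfloor}\longrightarrow\begin{cases}1/(1+t),&0\le t<1,\\0,&t>1.\end{cases}\tag{3}$$
*For every real $u$,*
$$E_{m+\lfloor u\ell\rfloor}\longrightarrow\frac1\pi\int_u^\infty\frac{dv}{(1+v^2)^2},\tag{4}$$
$$\frac1T\sum_{i=1}^T\left|\frac{\|Q_iA^{m+\lfloor u\ell\rfloor}x\|^2}{F_m}-\frac{2\sin^2(\pi i/T)}{(1+u^2)^2}\right|\longrightarrow0.\tag{5}$$

Such sequences exist by Zhu (2026, Theorem 2). In each of them, half of the squared error is lost gradually. The other half is lost in a window of order $m/T$ around the horizon, and one quarter remains at the horizon itself.

We next ask how much of the loss can be concentrated near one time. For unit $x$, define a variable $\tau\in\{0,1,\dots,\infty\}$ by $\Pr(\tau\ge j)=E_j$. The step curve $E_j=\mathbf 1_{j\le m}$ would correspond to $\tau=m$. For $p>0$ put
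$$R_p(T,m)=\inf\mathbb E\,|\tau/m-1|^p,$$
with the infimum over all $T$-cycles and unit vectors. With $\hat g(\xi)=\int e^{-\mathrm i\xi u}g(u)\,du$, define
$$[g]=\frac1{2\pi}\int|\xi||\hat g|^2d\xi=\frac1{2\pi}\iint\frac{|g(u)-g(v)|^2}{(u-v)^2}\,du\,dv,$$
$$\lambda_p=\inf_{\|g\|_2=1}\Big([g]+\int|u|^p|g|^2du\Big).$$
This is the positive ground-state energy of $\sqrt{-d^2/du^2}+|u|^p$.

**Theorem 4** (The sharpest drop)**.** *Fix $p>0$. If $T\to\infty$ and $m/T^{1/(p+1)}\to\infty$, then*
$$R_p(T,m)\sim\lambda_p\Big(\frac{2\pi}{(p+1)T}\Big)^{p/(p+1)}.$$

For $p=2$, the Fourier transform turns the operator into $-d^2/d\xi^2+|\xi|$. Hence $\lambda_2=|a_1'|=1.0187\ldots$ (Lőrinczi and Małecki 2012), and the coefficient of $T^{-2/3}$ is about $1.67$. The case $p=1$ gives a quantitative counterpart of the GMRES theorem.

**Corollary 5** (Approximating every curve)**.** *Let $(e_j)$ range over summable nonincreasing sequences with $e_0=1$, and $(E_j)$ over learning curves of $T$-cycles with $E_0=1$. Then*
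$$\sup_{e}\inf_{E}\frac{\sum_j|E_j-e_j|}{\sum_je_j}=\Theta(T^{-1/2}).$$

## 4 A twisted closed path

Put $\alpha=\pi/T$ and $\omega=e^{2\mathrm i\alpha}$. Let $\Pi$ be the convex hull of the $T$-th roots of unity, and let $\Omega=\{z^T:z\in\Pi\}$. For $0\le\phi\le2\pi$ set
$$\beta=\frac{\phi-\pi}T,\qquad \sigma=e^{\mathrm i\alpha}\cos\alpha\,(1+\mathrm i\tan\beta),$$
$$\zeta=\sigma^T=e^{\mathrm i\phi-h(\phi)},\qquad h(\phi)=T\log\frac{\cos\beta}{\cos\alpha}.$$
As $\sigma$ traverses the edge $[1,\omega]$, the point $\zeta$ traverses $\partial\Omega$, with
$$\zeta'=\mathrm i\zeta(1-\mathrm i\tan\beta).$$
The argument of $\zeta'$ increases by $2\pi-2\alpha$. Thus $\Omega$ is convex, with one corner at $1$ of opening $\pi-2\alpha$.

We extend $h$ and $\zeta$ periodically. Since $h=T\int_{|\beta|}^\alpha\tan t\,dt$, on $[0,2\pi]$ we have
$$\frac{\vartheta}{T}\le h\le\frac{\tan\alpha}{\pi}\,\vartheta,\qquad \vartheta(\phi)=\frac{\phi(2\pi-\phi)}2=\sum_{r\ge1}\frac{|1-e^{\mathrm ir\phi}|^2}{r^2}.\tag{6}$$

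Define an operator on $W$ by
$$B(\phi)=\frac1T\sum_{i=0}^{T-1}b_i(\phi)\,P_TP_i\cdots P_1|_W,\qquad b_i=\sigma^{-i-1}\big[(\sigma-1)+(\sigma-\omega)\omega^i\big],\tag{7}$$
where the product for $i=0$ is $I_W$. The numbers $\sigma-1$, $\sigma-\omega$ and $\sigma'$ are $O(1/T)$, and $|\sigma|^T\ge\cos^T\alpha\ge1/8$. Therefore
$$|b_i|+|b_i'|\le C/T\quad\text{on }[0,2\pi].\tag{8}$$

**Lemma 6** (Twisted path inequality)**.** *For $x\in W$ and $u=x-\zeta^{-1}Ax$,*
$$2\operatorname{Re}\big[(1+\mathrm i\tan\beta)\langle u,x\rangle\big]\ge\|u-B(\phi)x\|^2.\tag{9}$$

*Proof* Put $v_i=\sigma^{-i}P_i\cdots P_1x$ for $0\le i<T$, and read indices modulo $T$. Consider
$$\mathcal Q=\sum_{i=0}^{T-1}\operatorname{Re}\big[e^{-\mathrm i\alpha}\langle\sigma v_i-v_{i-1},v_i\rangle\big].$$
For $1\le i<T$ we have $P_iv_{i-1}=\sigma v_i$, so these terms vanish. Also $P_T(\sigma v_0-v_{T-1})=\sigma u$ and $v_0=x\in W$. Hence
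$$\mathcal Q=\cos\alpha\,\operatorname{Re}\big[(1+\mathrm i\tan\beta)\langle u,x\rangle\big].$$

Write $v_i=\sum_{k=0}^{T-1}\omega^{-ik}\hat v_k$. Since $\operatorname{Re}(e^{-\mathrm i\alpha}\sigma)=\cos\alpha$,
$$\mathcal Q=T\sum_kq_k\|\hat v_k\|^2,\qquad q_k=\cos\alpha-\cos((2k-1)\alpha)=2\sin(k\alpha)\sin((k-1)\alpha).$$
Here $q_0=q_1=0$, and the other weights are positive. The operator $B$ collects the two null modes:
$$\sigma Bx=P_T\big[(\sigma-1)\hat v_0+(\sigma-\omega)\hat v_1\big].$$
Consequently
$$\sigma(u-Bx)=P_T\sum_{k=2}^{T-1}(\sigma-\omega^k)\hat v_k .$$

The sum $\sum_{k=2}^{T-1}|\sigma-\omega^k|^2/q_k$ is convex in $\sigma$. At either endpoint of $[1,\omega]$ it equals
$$2\sum_{k=1}^{T-2}\frac{\sin((k+1)\alpha)}{\sin(k\alpha)}=2(T-1)\cos\alpha,$$
because $\sum_{k=1}^{T-2}\cot(k\alpha)=\cot\alpha$. Cauchy–Schwarz now gives $|\sigma|^2\|u-Bx\|^2\le2\cos\alpha\,\mathcal Q$. Since $|\sigma|\ge\cos\alpha$, this proves (9). □

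For unit $x$, nonnegativity of the left side of (9) places $\langle Ax,x\rangle$ on the inner side of every tangent to $\partial\Omega$. This recovers the known containment of the numerical range in $\Omega$. The square on the right supplies the additional information.

## 5 From the path to the random clock

### 5.1 Realizing compressions

The following construction is an operator-valued version of the circulant states in Pratapsi et al. (2025). It plays the role of Zhu (2026, Lemma 5).

**Lemma 7** (Realization)**.** *Let $M$ be a normal operator on a Hilbert space $\mathcal K$, with spectrum in $\Omega$. Its compression to any finite-dimensional subspace $W$ is a $T$-cycle.*

*Proof* Choose a Borel $T$-th root on $\Omega$ and Borel convex coordinates on $\Pi$. The spectral theorem gives positive operators $G_0,\dots,G_{T-1}$ with sum $I$ such that $G=\sum_k\omega^kG_k$ satisfies $G^T=M$. The maps
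$$J_iy=(\omega^{-ik}G_k^{1/2}y)_{k=0}^{T-1}$$
are isometries into $\mathcal K^T$, with $J_T=J_0$ and $J_i^*J_{i-1}=G$.

Let $P_i$ project onto $J_iG^iW$ for $i<T$, and let $P_T$ project onto $J_0W$. These subspaces have finite-dimensional span. For $y\in W$, the projection of $J_{i-1}G^{i-1}y$ onto $J_i\mathcal K$ is $J_iG^iy$. Therefore $P_i\cdots P_1J_0y=J_iG^iy$ for $i<T$, and the last projection gives $J_0P_WMy$. □

### 5.2 A von Neumann inequality

**Proposition 8.** *For every $T$-cycle and every polynomial $f$ with matrix coefficients,*
$$\|f(A)\|\le\min\Big\{1+\sqrt2,\ 1+\frac{C\log T}T\Big\}\sup_\Omega\|f\|.$$

*Proof* Every $r\in(0,1)$ is a one-dimensional $T$-cycle by Lemma 7. Tensoring the projections shows that $rA$ is a $T$-cycle. By letting $r\uparrow1$ at the end, we may assume that the numerical range of $A$ lies in the interior $\Omega^\circ$.

The theorem of Crouzeix and Palencia (2017) then gives
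$$\|k(A)\|\le(1+\sqrt2)\sup_{\Omega^\circ}\|k\|\tag{10}$$
for every matrix-valued holomorphic $k$ on $\Omega^\circ$. This is the first bound. For the second, we apply (10) only to error terms.

Normalize $\sup_\Omega\|f\|\le1$, and put
$$f_0=\frac1{2\pi}\int_0^{2\pi}f(\zeta)\,d\phi,\qquad \mathcal C[k](z)=\frac1{2\pi\mathrm i}\int_{\partial\Omega}\frac{k(\zeta)\,d\zeta}{\zeta-z}.$$
The double-layer potential is
$$\mu(\phi,A)=\frac1\pi\operatorname{Re}\big[(1-\mathrm i\tan\beta)\,\zeta(\zeta-A)^{-1}\big].$$
Cauchy's formula, Lemma 10(a) in Appendix A, and (10) give
$$\int f\otimes\mu\,d\phi=f(A)+\big(\mathcal C[f^*](A)\big)^*=f(A)+f_0\otimes I+O(1/T).\tag{11}$$

Set $Z=B(\phi)\zeta(\zeta-A)^{-1}$. Substituting $x=\zeta(\zeta-A)^{-1}u$ into Lemma 6 yields
$$2\pi\mu\succeq(I-Z)^*(I-Z).$$
With the cutoff $\chi(\phi)=\min\{1,T\phi,T(2\pi-\phi)\}$, it follows that
$$\tilde\mu:=\mu-\frac\chi{2\pi}(I-Z-Z^*)\succeq0 .$$

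Put $a_i=\chi b_i/(1-\mathrm i\tan\beta)$. These functions vanish at $0$ and $2\pi$. By (8), their periodic extensions have size $O(1/T)$ and Lipschitz constant $O(1)$. For $k=f$ and $k=f^*$, equation (7), Lemma 10(b) and (10) give
$$\frac1{2\pi}\int\chi\,k\otimes Z\,d\phi=\frac1T\sum_{i=0}^{T-1}(I\otimes P_TP_i\cdots P_1)\,\mathcal C[a_ik](A)=O\Big(\frac{\log T}T\Big).$$
Taking adjoints in the case $k=f^*$ bounds the integral of $\chi f\otimes Z^*$. Also $(2\pi)^{-1}\int\chi f\,d\phi=f_0+O(1/T)$. The term $f_0$ in (11) therefore cancels:
$$\int f\otimes\tilde\mu\,d\phi=f(A)+O(\log T/T).$$
In particular, $f=1$ gives $\int\tilde\mu\,d\phi=I+O(\log T/T)$. Positivity and Cauchy–Schwarz imply $\|\int f\otimes\tilde\mu\,d\phi\|\le\|\int\tilde\mu\,d\phi\|$, which finishes the proof. □

Numerical-range containment alone would not suffice. The $2\times2$ nilpotent matrix of norm $2\cos^T\alpha$ has numerical range in $\Omega$, and its norm tends to $2$.

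### 5.3 Completion of the model

*Proof of Theorem 1* The Schwarz–Christoffel map
$$s(w)=c_T\int_0^w(1-t^T)^{-2/T}dt$$
takes the closed disk onto $\Pi$ and commutes with multiplication by $\omega$. Expanding the integrand shows that $\psi(w^T)=s(w)^T$. Thus $\psi$ is a homeomorphism of the closed disk onto $\Omega$, conformal in the interior. With $\gamma=1-2/T$, as $z\uparrow1$,
$$\psi'(z)\sim c_T(1-z)^{\gamma-1},\qquad 1-\psi(z)\sim\frac{c_T}\gamma(1-z)^\gamma.\tag{12}$$

Let $U$ be a unitary power dilation of a contraction $V$. Then $\psi(V)$ is a compression of the normal operator $\psi(U)$, so it is a $T$-cycle by Lemma 7.

For the converse, let $K$ be the best constant in Proposition 8 over all $T$-cycles. By Mergelyan's theorem, $f\mapsto f(A)$ extends, with the same bound, to functions continuous on $\Omega$ and holomorphic inside. The operator $V_0=\psi^{-1}(A)$ then satisfies
$$\|q(V_0)\|\le K\sup_{|z|\le1}\|q(z)\|$$
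for all matrix polynomials $q$. Paulsen's similarity theorem states that this condition implies $V_0=SVS^{-1}$ with $\|V\|\le1$ and $\|S\|\|S^{-1}\|\le K$ (Paulsen 2002, Chapter 9). The Taylor series of $\psi$ converges uniformly on the closed disk, so $A=S\psi(V)S^{-1}$.

Any such representation in turn gives the polynomial inequality with constant $\|S\|\|S^{-1}\|$, by unitary dilation. Hence $K=K_T$. Normalizing $\|S^{-1}\|=1$ and putting $y=S^{-1}x$ gives the comparison of curves.

For the lower bound we adapt the Jordan-block test for sectors (Badea et al. 2006). Fix $0<r<\cos\alpha$ and let
$$A=\begin{pmatrix}1-\varepsilon&2\varepsilon r\\0&1-\varepsilon\end{pmatrix}.$$
Its numerical range is the disk with center $1-\varepsilon$ and radius $\varepsilon r$. For small $\varepsilon$, this disk lies in a triangle inside $\Omega$, with vertices $z_1,z_2,z_3$. The barycentric coordinates, evaluated at the real and imaginary parts of $A$, are positive operators $H_k$ with $\sum H_k=I$ and $\sum z_kH_k=A$. Thus the isometry $y\mapsto(H_k^{1/2}y)_k$ compresses $\bigoplus z_kI$ to $A$, and $A$ is a $T$-cycle.

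Put $z=\psi^{-1}(1-\varepsilon)$ and $f=(\psi^{-1}-z)/(1-z\psi^{-1})$. Then $|f|\le1$ on $\Omega$, and (12) gives
$$\|f(A)\|=\frac{2r(1-\psi(z))}{(1-z^2)\psi'(z)}\longrightarrow\frac r\gamma\qquad(\varepsilon\downarrow0).$$
Letting $r\uparrow\cos\alpha$ proves (2). □

*Proof of Corollary 2* The function $\psi(z)/z$ has no zero on the closed disk. Hence $A^nx=0$ implies $V^nS^{-1}x=0$. Only the event $N_m<n$ then contributes to $A^mx=S\,\mathbb E\,V^{N_m}S^{-1}x$, which proves the upper bound.

For the lower bound, let $V$ be the nilpotent Jordan block of size $n$, let $A=\psi(V)$, and let $x$ be the constant unit vector. Then $A^n=0$ and $\langle V^kx,x\rangle=(1-k/n)_+$. Finally, (12) gives
$$\mathbb E\,e^{-N_m/n}=\exp\big[-(c_T/\gamma+o(1))\,m/n^\gamma\big].$$
So $N_m/n$ tends in probability to $0$ or to $\infty$ in the two stated regimes. □

## 6 Rigidity of the extremal trajectories

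In this section and the next, $D=(I-A^*A)^{1/2}$. Thus
$$\Delta_j=\|DA^jx\|^2,\qquad \sum_{j\ge0}\|DA^jy\|^2\le\|y\|^2.\tag{13}$$

We recall the path estimate of Zhu (2026, Lemma 6). For $y\in W$, set $U_iy=y-P_i\cdots P_1y$ for $0<i<T$, and $U_0=U_T=0$. Orthogonality of each projection step gives
$$\mathcal E(y):=\sum_{i=1}^T\|U_iy-U_{i-1}y\|^2=\|Dy\|^2+\|(I-A)y\|^2.$$
Since $\|Q_iy\|\le\|U_iy\|$, the discrete Dirichlet inequality yields
$$\frac1T\sum_i\|Q_iy\|^2\le\frac1T\sum_i\|U_iy\|^2\le\kappa_T\mathcal E(y),\qquad \kappa_T=\frac1{4T\sin^2(\pi/2T)}\sim\frac T{\pi^2}.\tag{14}$$

*Proof of Theorem 3* It suffices to show that every subsequence has a further subsequence satisfying the conclusions.

*A limiting amplitude.* Since $F_m\le1$, the hypothesis forces $\ell\to\infty$. Also $\ell/m\to0$. For $|\phi|\le\pi$ we have $h\ge\pi|\phi|/(2T)$ and $|1-\zeta|\le C|\phi|$. Proposition 8 therefore gives
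$$\|(I-A)A^j\|\le CT/j,\tag{15}$$
an estimate already available from Swartworth et al. (2023). The hypothesis reads $F_m\ge(1-o(1))T/(\pi^3\ell)$. By (14) and (15), it implies $\liminf\ell\Delta_m\ge1/\pi$.

Define $w(k/\ell)=\sqrt\ell\,DA^{m+k}x$ for integers $k\ge-m/2$, and interpolate linearly. Apply (13) to $x$ and to $(I-A)A^{\lceil m/2\rceil}x$, and use (15). This bounds $\int(\|w\|^2+\|w'\|^2)$ by an absolute constant. The functions $w$ are thus uniformly bounded and equicontinuous, on half-lines exhausting $\mathbb R$.

Let $e=w(0)/\|w(0)\|$. Along a subsequence, $\langle w,e\rangle$ converges locally uniformly to some $g\in H^1(\mathbb R)$ with $g(0)\ge\pi^{-1/2}$. By Helly's selection theorem we may also assume that $E_{\lfloor tm\rfloor}\to E(t)$ for $0\le t<1$. Put $d\nu=|\hat g|^2d\xi/(2\pi)$.

*A weighted energy inequality.* We claim that for $0\le s\le t<1$ and $a\in\{0,1\}$,
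$$aE(t)+\int b\,d\nu\le E(s),\qquad b(\xi)=e^{(1-s)|\xi|}-ae^{(1-t)|\xi|}.\tag{16}$$
Let $q(\xi)=\sum_rc_re^{\mathrm it_r\xi}$ be a finite sum with real $t_r$ and $|q|^2\le b+\delta$. Fix $R>0$ and put $k=m-\lceil R\ell\rceil$. For large $T$, the column
$$f(z)=\Big(a\,z^{\lfloor tm\rfloor-\lfloor sm\rfloor},\ \sum_rc_r\,z^{k-\lfloor sm\rfloor+\lfloor t_r\ell\rfloor}\Big)^{\top}$$
is a polynomial.

By (6), $2mh(\xi/\ell)\to|\xi|$ locally uniformly. Hence, locally uniformly,
$$\|f(\zeta(\xi/\ell))\|^2\longrightarrow ae^{-(t-s)|\xi|}+e^{-(1-s)|\xi|}|q(\xi)|^2\le1+\delta.$$
On the whole range $|\xi|\le\pi\ell$ we have $2mh(\xi/\ell)\ge|\xi|/2$. For large $|\xi|$ the second entry is therefore uniformly small, while the first has modulus at most one. The maximum principle gives $\limsup\sup_\Omega\|f\|^2\le1+\delta$.

Apply Proposition 8 to $f(A)A^{\lfloor sm\rfloor}x$, and bound its second entry from below using (13). Since $K_T\to1$,
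$$aE(t)+\int_{-R}^R\Big|\sum_rc_rg(u+t_r)\Big|^2du\le(1+\delta)E(s).$$
As $R\to\infty$, the integral tends to $\int|q|^2d\nu$.

The function $b$ is nonnegative and nondecreasing in $|\xi|$. Thus the continuous periodic function $b_L(\xi)=b(\operatorname{dist}(\xi,2L\mathbb Z))$ is at most $b$. Approximating $\sqrt{b_L}$ uniformly by trigonometric polynomials proves (16) with $b_L$ in place of $b$. Fatou's lemma as $L\to\infty$ proves the claim.

*Equality.* Taking $a=s=0$ in (16) and using Cauchy–Schwarz,
$$\frac1\pi\le g(0)^2\le\frac1{2\pi}\int e^{-|\xi|}d\xi\int e^{|\xi|}d\nu\le\frac{E(0)}\pi\le\frac1\pi.$$
Equality forces $E(0)=1$ and
$$\hat g=\sqrt\pi\,e^{-|\xi|},\qquad g(u)=\frac1{\sqrt\pi\,(1+u^2)},\qquad \int e^{(1-t)|\xi|}d\nu=\frac1{1+t}.$$
Now (16) with $a=0$, $s=t$ gives $E(t)\ge1/(1+t)$. With $a=1$, $s=0$ it gives the reverse inequality.

Summing decrements after and before the index $m+\lfloor u\ell\rfloor$ gives, for every $t<1$,
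$$\int_u^\infty g^2\le\liminf E_{m+\lfloor u\ell\rfloor}\le\limsup E_{m+\lfloor u\ell\rfloor}\le\frac1{1+t}-\int_{-\infty}^ug^2.$$
Since $\int g^2=1/2$, letting $t\uparrow1$ proves (4). Monotonicity then completes (3).

*Individual tasks.* The same count of decrements gives $\limsup\int_{-R}^R\|w\|^2\le1/2$. Hence
$$\limsup\int_{-R}^R\|w-ge\|^2\le\int_{|u|>R}g^2\qquad\text{for all }R.$$
Thus $w-ge\to0$ locally in $L^2$, and locally uniformly by equicontinuity.

Put $y=A^mx$ and $z=A^{m+\lfloor u\ell\rfloor}x-y/(1+u^2)$. The preceding limit and (15) give $\mathcal E(z)=o(1/\ell)$. By (14), $T^{-1}\sum_i\|Q_iz\|^2=o(F_m)$. It therefore suffices to prove (5) at $u=0$.

We have $\ell\mathcal E(y)\to1/\pi$, so both inequalities in (14) are asymptotic equalities for $y$. The second Dirichlet eigenvalue is at least three times the first. Near-equality in the second inequality therefore gives a vector $v$ with
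$$\frac1T\sum_i\|U_iy-\sin(\pi i/T)\,v\|^2=o(F_m),\qquad \|v\|^2\sim2F_m.$$
Near-equality in the first says that the nonnegative numbers $\|U_iy\|^2-\|Q_iy\|^2$ have average $o(F_m)$. These two facts prove (5). □

## 7 The sharpest drop

Throughout the proof of Theorem 4, put
$$\varepsilon=\Big(\frac{2\pi}{(p+1)T}\Big)^{1/(p+1)},\qquad \ell=\varepsilon m\to\infty.$$
Constants may depend on $p$ and on a fixed test function.

### 7.1 The lower bound

Rapid variation in later decrements forces a loss of norm at earlier times.

**Lemma 9** (Roughness inequality)**.** *Every learning curve satisfies*
$$E_j+\frac{2j}{T+2}\sum_{j\le k<l}\frac{(\sqrt{\Delta_k}-\sqrt{\Delta_l})^2}{(l-k)^2}\le K_T^2E_0 .$$

*Proof* For $z=e^{-L+\mathrm i\phi}\in\Omega$, we have $|1-z^r|^2\le\min(rL,1)^2+|1-e^{\mathrm ir\phi}|^2$. By (6),
$$\sum_{r\ge1}\frac{|1-z^r|^2}{r^2}\le2L+\vartheta(\phi)\le(T+2)L.$$
Form the column with entries $z^j$ and $\sqrt{2j/(T+2)}\,z^j(1-z^r)/r$ for $1\le r\le n$. Its squared norm on $\Omega$ is at most $e^{-2jL}(1+2jL)\le1$. Evaluate it at $A$, apply it to $x$, and let $n\to\infty$. The result follows because (13) gives
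$$\|(I-A^r)A^jx\|^2\ge\sum_{k\ge j}(\sqrt{\Delta_k}-\sqrt{\Delta_{k+r}})^2.\qquad\square$$

Consider a sequence of instances along which $\varepsilon^{-p}\,\mathbb E|\tau/m-1|^p$ has a finite limit. We show that this limit is at least $\lambda_p$. Put
$$g_T(u)=(\ell\Delta_{m+\lfloor u\ell\rfloor})^{1/2},$$
with $\Delta_j=0$ for $j<0$. The functions $g_T^2$ are probability densities, and they are tight by Markov's inequality.

Let $[g]_{R,\delta}$ denote the double integral defining $[g]$, restricted to $|u|,|v|\le R$ and $|u-v|\ge\delta$. Theorem 1 gives $K_T^2-1=o(\varepsilon^p)$. Lemma 9 at $j=\lfloor tm\rfloor$ therefore yields, for fixed $0<t<1$, $R$ and $\delta$,
$$\varepsilon^{-p}\Pr(\tau<tm)\ge(1-o(1))(p+1)\,t\,[g_T]_{R,\delta}-o(1).\tag{17}$$

At $t=1/2$ the left side is bounded, so $\limsup[g_T]_{R,\delta}$ is bounded independently of $R$ and $\delta$. For fixed $\delta$, the averages $\delta^{-1}\int_\delta^{2\delta}g_T(\cdot+r)\,dr$ are bounded and equicontinuous. On each compact interval, their squared $L^2$ distance from $g_T$ has upper limit $O(\delta)$. Together with tightness, this gives a subsequence with $g_T\to g$ in $L^2$ and $\|g\|_2=1$.

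Passing to the limit in (17) and removing the truncations gives
$$\liminf\varepsilon^{-p}\Pr(\tau<tm)\ge(p+1)\,t\,[g].$$
The events $|\tau-m|\le R\ell$ and $\tau<(1-\delta)m$ are eventually disjoint. The second contributes at least $\int_0^{1-\delta}p(1-t)^{p-1}\Pr(\tau<tm)\,dt$ to the moment. Fatou's lemma gives
$$\lim\varepsilon^{-p}\,\mathbb E|\tau/m-1|^p\ge\int_{-R}^R|u|^pg^2\,du+[g]\int_0^{1-\delta}p(p+1)\,t(1-t)^{p-1}dt.$$
The last integral tends to $1$ as $\delta\downarrow0$. Letting also $R\to\infty$ proves the lower bound.

### 7.2 A killed random walk

Fix a real smooth function $g$ of unit norm, supported in $[-R,R]$. Such functions suffice in the definition of $\lambda_p$. On $\ell^2(\mathbb Z)$ let $(Vy)_k=y_{k+1}$, and let $x$ be the unit vector proportional to $(g((k-m)/\ell))_k$.

Put $\eta=\tan(\alpha)/\pi\sim1/T$. Let $J$ be compound Poisson, with jumps $r\in\mathbb Z\setminus\{0\}$ of intensity $\eta/r^2$. The normal operator $M=\mathbb E\,V^{1+J}$ has symbol $e^{\mathrm i\phi-\eta\vartheta(\phi)}$, which lies in $\Omega$ by (6).

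Let $P$ project onto the coordinates $0,\dots,2m$. By Lemma 7, $A=PM|_{\operatorname{ran}P}$ is a $T$-cycle. For independent copies $J_i$ of $J$,
$$A^j=\mathbb E\big[PV^{1+J_j}\cdots PV^{1+J_1}\big]\big|_{\operatorname{ran}P}.\tag{18}$$
Write $Y_j=J_1+\dots+J_j$ and $Y_j^*=\max_{i\le j}|Y_i|$. For $d\ge1$,
$$\Pr(Y_j^*\ge d)\le\frac{Cj}{Td}.\tag{19}$$
Indeed, this bounds the probability of a jump larger than $d$. The remaining jumps are centered with total variance at most $2\eta jd$, so Kolmogorov's inequality applies to them.

*Before the drop.* Suppose $d=m-j-R\ell\ge\ell$. On $\{Y_j^*<d\}$, no projection in (18) changes the translated vector $x$. Hence $\|A^jx-M^jx\|\le C\varepsilon^p\ell/d$. By (6) and Plancherel,
$$1-\|M^jx\|^2\le2j\eta\sum_{r\ge1}\frac{\|x-V^rx\|^2}{r^2}.$$
Since $\|x-V^rx\|\le C\min(1,r/\ell)$, dominated convergence of Riemann sums shows that $\ell$ times this sum tends to $\pi[g]$. Therefore
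$$\varepsilon^{-p}(1-E_j)\le(1+o(1))(p+1)\frac jm[g]+\frac{C\ell}d.\tag{20}$$

*During the drop.* Suppose $(j-m)/\ell\to u$, and fix $0<\delta<1$. By (19), $Y_j^*<\delta\ell$ with probability tending to one. On this event the random operator in (18) sends $x$ to $V^{j+Y_j}(x\mathbf 1_{k\ge n})$, where $n=\max_{1\le i\le j}(i+Y_i)$ satisfies $|n-j|<\delta\ell$. This vector is within $O(\sqrt\delta)+o(1)$ of $V^j(x\mathbf 1_{k\ge j})$. Letting $\delta\downarrow0$ gives
$$E_j\longrightarrow\int_u^\infty g^2.\tag{21}$$

*After the drop.* At $j=\lceil m+(R+1)\ell\rceil$, the random vector vanishes unless $Y_j^*\ge\ell$. Thus $E_j\le C\varepsilon^{2p}$ from that index onward. Moreover,
$$\|A^{4m}\|\le\Pr(Y_{4m}^*\ge2m)\le C/T.\tag{22}$$

Now write
$$\mathbb E|\tau/m-1|^p=\int_0^1p(1-t)^{p-1}(1-E_{\lceil tm\rceil})\,dt+\int_1^\infty p(t-1)^{p-1}E_{\lceil tm\rceil}\,dt,$$
and divide by $\varepsilon^p$. By (20) and dominated convergence, the range $t<1-(R+2)\varepsilon$ contributes at most $[g]+o(1)$. By (21), the range $|t-1|\le(R+2)\varepsilon$ contributes $\int|u|^pg^2+o(1)$. By the bound on $E_j$ and (22), the remaining range contributes $O(\varepsilon^p)$. Taking the infimum over $g$ completes the proof of Theorem 4. □

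### 7.3 All decreasing curves

*Proof of Corollary 5* Repeating a projection shows that the quantity in question is nonincreasing in $T$, and $A=0$ shows that it is at most one. We may thus take $T$ large.

We have $\sum_j|E_j-\mathbf 1_{j\le m}|=\mathbb E|\tau-m|$. Theorem 4 with $p=1$ and $m=T$ gives the lower bound. The same theorem provides an absolute $M_0$ such that every step with $m\ge M_0\sqrt T$ can be approximated with error at most $Cm/\sqrt T$.

For $1\le m<M_0\sqrt T$, use (18) with $x$ the $m$-th coordinate vector. On $\{Y_{m+1}^*=0\}$ the random orbit is a deterministic one whose curve is exactly the step. By (19) with $d=1$, we get $|E_j-\mathbf 1_{j\le m}|\le Cm/T$ for all $j$. With (22), the total error is at most $Cm^2/T\le CM_0m/\sqrt T$. For $m=0$ take $A=0$.

Finally, $e_j=\sum_m(e_m-e_{m+1})\mathbf 1_{j\le m}$, and orthogonal direct sums realize finite convex combinations of learning curves. Truncating this mixture and adding the errors proves the upper bound. □

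## 8 Regression realizations and scope

Complexifying a real family, or regarding a complex space as a real one, preserves every norm appearing in $E_j$ and $F_j$. All statements about curves therefore hold for real tasks. As in Zhu (2026), a real projection family is realized by data matrices $X_i$ whose orthonormal rows span $\operatorname{ran}Q_i$. For general data with $\|X_i\|\le1$, the average task loss is at most $F_m$. A sequence that is asymptotically extremal for that loss thus satisfies the hypothesis of Theorem 3.

The variable $\tau$ also has a direct interpretation. If the $P_i$ are applied cyclically as yes/no quantum measurements to the state $x$, then $\tau$ counts the complete rounds before the first negative outcome. Theorem 4 gives the best precision of such a timer, with no restriction on dimension.

Theorem 1 describes parameter error. Residuals also depend on the individual projections, and we determine their profile only for extremal sequences. None of the constructions imposes a bound on task ranks.

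## 9 Discussion and conclusion

An arbitrary contraction can produce any nonincreasing error curve over a finite horizon. Up to a factor close to one, the restriction to $T$ cyclic projections amounts to averaging over the clock $N_j$. The heavy tail of this clock accounts for the termination exponent $1-2/T$. The accuracy of the model identifies the trajectory behind the sharp forgetting constant and the exact cost of an abrupt drop.

We have not determined whether the logarithm in (2) is necessary. In our proof it comes from the cutoff at the corner of $\Omega$. Removing it would not change the constants in Theorems 3 and 4.

## A Two Cauchy transform estimates

We use the notation of Section 5.2.

**Lemma 10.** *Let $f$ be a matrix polynomial with $\sup_\Omega\|f\|\le1$. The following bounds hold on $\Omega^\circ$.*

*(a) $\|\mathcal C[f^*]-f_0^*\|\le C/T$.*

*(b) If $a(\phi)$ is $2\pi$-periodic and $1$-Lipschitz, with $|a|\le1/T$, then $\|\mathcal C[af]\|+\|\mathcal C[af^*]\|\le C\log T/T$.*

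*Proof* For an interior point $z$, the kernel $\mu(\phi,z)=\pi^{-1}\partial_\phi\arg(\zeta-z)$ is nonnegative and has mass $2$. Cauchy's formula gives
$$f(z)+\big(\mathcal C[f^*](z)\big)^*=\int f(\zeta)\mu(\phi,z)\,d\phi.$$
In particular $\|\mathcal C[f^*]\|\le3$.

Let $z$ tend to a smooth boundary point $\zeta_0=\zeta(\phi_0)$. The kernels converge uniformly away from $\phi_0$ to $\mu(\phi,\zeta_0)$, which has mass $1$. The remaining unit mass concentrates at $\phi_0$. Thus $(\mathcal C[f^*](z))^*$ tends to $\int f\,\mu(\phi,\zeta_0)\,d\phi$.

Write $\phi=\phi_0+s$ with $0<|s|\le\pi$, and put $d=h(\phi)-h(\phi_0)$. Then
$$\zeta-\zeta_0=2\mathrm i\zeta_0\,e^{(\mathrm is-d)/2}\sin\frac s2\,\cosh\frac d2\,\big(1+\mathrm iG(s)\big),$$
where
$$G(s)=\cot\frac s2\,\tanh\frac d2=\Big(s\cot\frac s2\Big)\cdot\frac{\tanh(d/2)}d\cdot\int_0^1h'(\phi_0+ts)\,dt.$$
The periodic function $h'$ has supremum $\tan\alpha$ and variation $4\tan\alpha$ per period. On $[-\pi,\pi]$, the last factor therefore has size and variation $O(1/T)$, while the first two have size and variation $O(1)$. Since $\pi\mu(\phi,\zeta_0)=\frac12+\frac{d}{ds}\arctan G(s)$, we obtain
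$$\int\Big|\mu(\phi,\zeta_0)-\frac1{2\pi}\Big|\,d\phi\le\frac CT.$$
This proves the bound in (a) at every boundary point other than $1$. The maximum principle for bounded holomorphic functions allows one exceptional boundary point, so (a) follows.

For (b), write $z=\rho e^{\mathrm i\phi_0}$ and let $k$ be $f$ or $f^*$. Since $|\zeta|\ge1/8$, we have $|\zeta(\phi_0+s)-z|\ge|s|/C$ for $|s|\le\pi$. Also $|\zeta'|\le2$. Subtracting the constant $a(\phi_0)$ from $a$ gives
$$\|\mathcal C[ak](z)\|\le\frac3T+C\int_0^\pi\min\Big(s,\frac2T\Big)\frac{ds}s\le\frac{C\log T}T.\qquad\square$$

## References

C. Badea, M. Crouzeix, and B. Delyon. Convex domains and K-spectral sets. *Mathematische Zeitschrift*, 252:345–365, 2006.

C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *Journal of Approximation Theory*, 205:133–148, 2016.

H. H. Bauschke, F. Deutsch, and H. Hundal. Characterizing arbitrarily slow convergence in the method of alternating projections. *International Transactions in Operational Research*, 16:413–425, 2009.

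T. Caldwell, A. Greenbaum, and K. Li. Some extensions of the Crouzeix–Palencia result. *SIAM Journal on Matrix Analysis and Applications*, 39:769–780, 2018.

M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM Journal on Matrix Analysis and Applications*, 38:649–655, 2017.

N. Dungey. Subordinated discrete semigroups of operators. *Transactions of the American Mathematical Society*, 363:1721–1741, 2011.

A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17:465–469, 1996.

J. Lőrinczi and J. Małecki. Spectral properties of the massless relativistic harmonic oscillator. *Journal of Differential Equations*, 253:2846–2871, 2012.

E. Lorist and F. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

V. Paulsen. *Completely Bounded Maps and Operator Algebras*. Cambridge University Press, 2002.

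S. S. Pratapsi, J. Gouveia, L. Novo, and E. F. Galvão. An elementary characterization of Bargmann invariants. arXiv:2506.17132, 2025.

W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

J. Zhu. Sharp cyclic forgetting in linear regression. Research Square preprint, 2026. https://doi.org/10.21203/rs.3.rs-11817786/v1.
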